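# ON THE MINIMAX ERROR PROBABILITY FOR THE MINIMIZING POINT OF $F-F_0$ AND ITS DEPENDENCE ON DIOPHANTINE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_0$ be a known continuous distribution function (df), strictly increasing on an interval which carries it, and let $F$ be an unknown continuous df on that interval. For fixed $\varepsilon\in(0,1)$ we study the probability, maximized over $F$, that an estimator misses the minimal value of $F-F_0$ by at least $\varepsilon$. For the minimizing point of the empirical process $F_n-F_0$ it is of order $e^{-nI}$ with an explicit $I=I(\varepsilon)$. No estimator has a better exponent, but an estimator depending on $\varepsilon$ gains an unbounded factor. The largest possible gain is governed by the arithmetic of an explicit number $\rho(\varepsilon)\in(0,1/2)$. It is of order $n^{q/2-1}$ if $\rho=p/q$ in lowest terms. If $\rho$ is irrational the gain is superpolynomial, and we determine its logarithm up to constant factors. For almost every $\varepsilon$ the gain is $\exp\{n^{1/5+o(1)}\}$.

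**Mathematics Subject Classification.** 60E15, 60F10, 62C20, 62G30.

*Keywords and phrases.* Incorrectly centered empirical process, minimax lower bound, large deviations, Diophantine approximation.

## 1. INTRODUCTION

Suppose we observe independent variables $X_1,\dots,X_n$ with an unknown continuous df $F$, and write $F_n$ for their empirical df. Given a continuous df $F_0$, put
$$D=F-F_0,\qquad D_n=F_n-F_0,\qquad \hat\tau_n=\min\{x: D_n(x-)=\inf D_n\}.$$
We assume that both distributions live on an interval on which $F_0$ is strictly increasing. After the transformation $x\mapsto F_0(x)$ we may therefore take $F_0$ uniform on $[0,1]$, with $F$ ranging over all continuous df's on $[0,1]$.

Ferger [4] studied $\hat\tau_n$ as an estimator of a unique minimizer $\tau$ of $D$. Under local Hölder conditions he found the limit law of $n^{1/\alpha}(\hat\tau_n-\tau)$. His consistency and tightness results rest on the inequality
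$$P(|\hat\tau_n-\tau|>r)\le 2e^{-2n\varepsilon^2/9},\qquad \varepsilon=\min_{|x-\tau|\ge r}D(x)-D(\tau), \tag{1.1}$$
see [4], Proposition 2.1. We ask how far such a bound can be improved, for $\hat\tau_n$ or for any other estimator.

The event in (1.1) depends on the scale of the $x$-axis, so we pass to its invariant form. Fix $\varepsilon\in(0,1)$ and call a point $x$ *bad* if $D(x)\ge\min D+\varepsilon$. For a possibly randomized estimator $\sigma$ with values in $[0,1]$ let
$$r_n(\sigma)=\sup_F P_F(\sigma\text{ is bad}),\qquad R_n=\inf_\sigma r_n(\sigma).$$
The left side of (1.1) is at most $r_n(\hat\tau_n)$. Let
$$h(t)=t\log\frac{t}{t+\varepsilon}+(1-t)\log\frac{1-t}{1-t-\varepsilon},\qquad 0<t<1-\varepsilon,$$
and put
$$I=\min h,\qquad \rho=\operatorname{argmin}h.$$
Pinsker's inequality gives $I\ge2\varepsilon^2$. As $\varepsilon$ runs through $(0,1)$, the number $\rho$ runs through $(0,1/2)$, see Lemma A.1.

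Throughout, $c$ and $C$ are positive constants depending only on $\varepsilon$, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for all large $n$. We shall see that $r_n(\hat\tau_n)\asymp e^{-nI}$. Our main result, Theorem 4.2, states that
$$R_n\asymp n^{1-q/2}e^{-nI}\qquad\text{if }\rho=p/q\text{ in lowest terms}, \tag{1.2}$$
$$\log\frac{e^{-nI}}{R_n}\asymp\Lambda_n\qquad\text{if }\rho\text{ is irrational}, \tag{1.3}$$
where
$$\Lambda_n=\min_{p\in\mathbb Z,\ q\in\mathbb N}\Big\{w_n(q)+n\Big(\rho-\frac pq\Big)^2\Big\},\qquad w_n(q)=q\log\Big(e+\frac n{q^3}\Big).$$
Thus $\hat\tau_n$ always has the best exponent and never the best order. For almost every $\varepsilon$ one has $\Lambda_n=n^{1/5+o(1)}$. The lower bounds use only df's which satisfy the assumptions of the limit theorem in [4], with $\alpha=1$. We claim no uniformity in $\varepsilon$.

Here is the plan of the proof. We glue $[0,1]$ to a circle. A maximal inequality shows that the most dangerous errors consist in choosing a point near $\tau+\rho$. A candidate $x$ is therefore safe if it beats its rivals near $x-\rho$ by a good margin and is not much worse than the other points. If $\hat\tau_n$ is not safe we examine its strongest rival, then the strongest rival of that point, and so on. This fails only if $D_n$ is nearly minimal along a whole approximate orbit of the rotation by $-\rho$. Such ties are improbable when the orbit has many points, and the number of points is controlled by the rational approximations of $\rho$. For the lower bound we turn a periodic orbit into $q$ hypotheses such that every point is bad under one of them.

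The bound $e^{-nI}$ for the one-sided Kolmogorov–Smirnov statistic is due to Reeve [10]. Our Proposition 2.1 adapts his martingale and concavity argument. The number $I$ is the sharp lower bound in Pinsker's inequality, parametrized by Fedotov, Harremoës and Topsøe [3]. Building estimators from pairwise comparisons is a classical idea, see Birgé [2].

Optimal error *exponents* are treated by Puhalskii and Spokoiny [9], and for finitely many hypotheses by Mishra, Nussbaum and Wilde [7] and Park and Lee [8]. Inequality (3.2) below is the hypothesis exclusion bound of [7]. Statements about exponents do not detect the factors in (1.2) and (1.3). Merkl and Mohammadi [6] give lower bounds for large errors of threshold estimators on the cube-root scale. Diophantine approximation enters minimax theory in the boxcar deconvolution problem of Johnstone and Raimondo [5]. There the relevant number is a parameter of the observation operator, whereas here it is produced by the tolerance $\varepsilon$. We know of no earlier result of the type (1.2)–(1.3).

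## 2. PROBABILITY INEQUALITIES

We work on the circle $\mathbb R/\mathbb Z$, and $\|x\|$ is the distance from $x$ to $0$. Let $[x,y)$ be the positively oriented arc from $x$ to $y$. We write $|[x,y)|$ for its length, $F[x,y)$ for its probability and $N[x,y)$ for the number of observations in it. The function $Z(x)=nD_n(x-)$ is lower semicontinuous on the circle and minimal at $\hat\tau_n$. Moreover
$$Z(y)-Z(x)=N[x,y)-n|[x,y)|,\qquad D(y)-D(x)=F[x,y)-|[x,y)|. \tag{2.1}$$

Let $\tau$ be any minimizer of $D$. The variables $U_i=F[\tau,X_i)$ are independent and uniform. Put $\bar N(v)=\#\{i:U_i\le v\}$. If $x=\tau+s$, $0<s<1$, is bad, then $F[\tau,x)\ge s+\varepsilon$. Hence $s\le1-\varepsilon$, and $U_i<s+\varepsilon$ implies $X_i\in[\tau,x)$. Therefore
$$\bar N((s+\varepsilon)-)\le ns+Z(x)-Z(\tau). \tag{2.2}$$
Finally put
$$A=1+\frac\varepsilon\rho,\qquad B=1-\frac{\varepsilon}{1-\rho},\qquad\theta=\log\frac AB .$$
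Then $I=(1-\rho)\theta-\log A$, and $1/B-1/A=\theta$ by Lemma A.1.

**Proposition 2.1.** *There is $\kappa\in(0,\varepsilon/2)$, depending only on $\varepsilon$, such that for all $F$, $n$ and $z\ge0$*
$$P\big(Z(x)-Z(\tau)\le2\kappa n\|x-\tau-\rho\|^2-z\ \text{ for some bad }x\big)\le A^{-z}e^{-nI}.$$

*Proof.* Let $\gamma=A-1$, $\ell(u)=1/\log(1+\gamma/u)$ and $\psi(u)=(1-\rho)\theta\,\ell(u)$, with $\psi(0)=0$. The point $u_0=1-\rho-\varepsilon$ satisfies $u_0=(1-\rho)B$ and $u_0+\gamma=(1-\rho)A$. Hence
$$\psi(u_0)=u_0+\varepsilon,\qquad\psi'(u_0)=\theta^{-1}(1/B-1/A)=1.$$
Further,
$$\ell''(u)=\frac{\gamma\,\ell(u)^2}{u^2(u+\gamma)^2}\{2\gamma\ell(u)-2u-\gamma\}<0,$$
because the logarithmic mean $\gamma\ell(u)$ of $u$ and $u+\gamma$ is smaller than their arithmetic mean. So $(u+\varepsilon-\psi(u))/(u-u_0)^2$ extends to a positive continuous function on $[0,1]$. We choose $\kappa\in(0,\varepsilon/2)$ with
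$$\psi(u)\le u+\varepsilon-2\kappa(u-u_0)^2,\qquad0\le u\le1.$$

Suppose the event in question occurs at $x=\tau+s$. Put $v=s+\varepsilon$ and $u=1-v$. Since $u-u_0=\rho-s$, (2.2) yields
$$n-\bar N(v-)\ge n\{u+\varepsilon-2\kappa(u-u_0)^2\}+z\ge n\psi(u)+z .$$
The middle term is positive, so $v<1$ almost surely. The process
$$W(v)=\prod_{i=1}^nA^{-1}\Big(1+\gamma\,\frac{1_{\{U_i>v\}}}{1-v}\Big),\qquad0\le v<1,$$
is a nonnegative right-continuous martingale with mean one. At the point $v$ just found,
$$\log W(v-)-nI=\frac{n-\bar N(v-)-n\psi(u)}{\ell(u)}\ge z\log A.$$
Doob's maximal inequality finishes the proof. $\square$

Let $\beta_n(\varepsilon)=P(\sup_v\{v-\bar N(v)/n\}\ge\varepsilon)$. Birnbaum and Tingey [1] proved that
$$\beta_n(\varepsilon)=\varepsilon\sum_{0\le j\le n(1-\varepsilon)}\binom nj\Big(\varepsilon+\frac jn\Big)^{j-1}\Big(1-\varepsilon-\frac jn\Big)^{n-j}. \tag{2.3}$$

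**Proposition 2.2.** *For every $n$ we have $r_n(\hat\tau_n)=\beta_n(\varepsilon)\le e^{-nI}$. Moreover $\beta_n(\varepsilon)\asymp e^{-nI}$.*

*Proof.* As $Z(\hat\tau_n)\le Z(\tau)$, inequality (2.2) gives $r_n(\hat\tau_n)\le\beta_n(\varepsilon)$, and Proposition 2.1 gives $r_n(\hat\tau_n)\le e^{-nI}$.

Conversely, for small $\delta>0$ let $F$ have density $0$ on $[0,\varepsilon)$, density $1+\varepsilon/\delta$ on $[\varepsilon,\varepsilon+\delta)$ and density $1$ on $[\varepsilon+\delta,1]$. On the last interval all points are bad and $F_n=\bar N/n$. Outside it $D_n\ge-\varepsilon-\delta$. Hence $\hat\tau_n$ is bad whenever $\sup_v\{v-\bar N(v)/n\}>\varepsilon+\delta$. Letting $\delta\downarrow0$ and using the continuity of (2.3), we obtain $r_n(\hat\tau_n)\ge\beta_n(\varepsilon)$.

If $|j-n\rho|\le\sqrt n$, then $nh(j/n)\le nI+C$ for large $n$. By Lemma A.2 each such $j$ contributes at least $cn^{-1/2}e^{-nI}$ to (2.3). This proves the last assertion. $\square$

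Next we show that near ties between distant values of $Z$ remain improbable in the presence of an error. Let $M$ be an integer with $2\le M\le\sqrt n$. For $j\in\mathbb Z/M\mathbb Z$ put
$$J_j=[j/M,(j+1)/M],\qquad Z_j=\min_{J_j}Z,$$
and let $x_j$ be the first point of $J_j$ at which this minimum is attained. For $z\ge0$ define
$$E_j(z)=\{x_j\text{ is bad},\ Z_j-Z(\tau)\le\kappa n\|x_j-\tau-\rho\|^2-z\}.$$
Apply Proposition 2.1 with $z+\kappa n\operatorname{dist}(J_j,\tau+\rho)^2$ in place of $z$, and sum over $j$. Since $n/M^2\ge1$, this gives
$$\sum_jP(E_j(z))\le CA^{-z}e^{-nI}. \tag{2.4}$$
A set $S$ of indices is called *$g$-separated* if $\|(i-i')/M\|\ge g$ for all distinct $i,i'\in S$.

**Lemma 2.3.** *Let $S$ be $g$-separated with $m\ge2$ elements, where $g\ge8/M$, and let $j\in S$. Given half-open intervals $\Theta_i$, $i\in S$, of length one, put*
$$G=\{Z_i-Z_j\in\Theta_i\text{ and }|Z_i-Z_{i'}|\le n/M\text{ for all }i,i'\in S\}.$$
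*Then for every $F$ and $z\ge0$*
$$P(E_j(z)\cap G)\le e^2n\,(ng/4)^{-m/2}P(E_j(z)).$$

*Proof.* The points $i/M$, $i\in S$, cut the circle into $m$ arcs. We have $Z_i\le Z(i/M)\le Z_i+n/M$. So by (2.1), on $G$ each arc contains at least $ng-2n/M$ observations. Let $r=\lfloor n/M\rfloor+1\le2n/M$, and call the first $r$ observations of each arc *leading*. On $G$ each arc contains at least $ng/2$ further observations.

On the event that every arc contains at least $r$ observations, condition on the leading observations and on $N[j/M,\tau)$. If $y\in J_i$, $i\in S$, lies beyond the $r$-th observation of its arc, then
$$Z(y)-Z(i/M)\ge r-n/M>0.$$
So the conditioning determines $x_i$ and $Z_i-Z(i/M)$ for every $i\in S$. It also determines $Z(\tau)-Z(j/M)$, and hence whether $E_j(z)$ occurs.

Given only the leading observations, the other $n-mr$ observations are independent. Their common law is $F$ conditioned on the union of the parts of the arcs beyond the leading observations. Cut the arc containing $\tau$ at $\tau$, which produces $m+1$ cells, one of them possibly empty. Given also $N[j/M,\tau)$, the numbers of non-leading observations in the cells inside and outside $[j/M,\tau)$ form two independent multinomial vectors.

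Under this conditioning, $G$ confines each $Z(i/M)-Z(j/M)$ to a known half-open interval of length one. By (2.1) at most one value remains for each integer $N[j/M,i/M)$. Hence at most one value remains for the two multinomial vectors. At least $m$ of its $m+1$ entries are not smaller than $ng/4$. By Lemma A.2 its conditional probability is at most $e^2n(ng/4)^{-m/2}$. $\square$

## 3. LOWER BOUNDS FOR ARBITRARY ESTIMATORS

Let $p,q$ be positive integers with $t=p/q<1-\varepsilon$. For $j\in\mathbb Z/q\mathbb Z$ choose a point $a_j$ in the interior of $V_j=[j/q,(j+1)/q)$. It splits $V_j$ into
$$V_j^-=[j/q,a_j),\qquad V_j^+=[a_j,(j+1)/q).$$
For $i\in\mathbb Z/q\mathbb Z$ and $a=(a_j)$ put
$$S_i^+=V_i^+\cup\dots\cup V_{i+p-1}^+,\qquad S_i^-=V_{i+p+1}^-\cup\dots\cup V_{i+q}^-,$$
$$f_{i,a}=1+\frac{\varepsilon}{|S_i^+|}1_{S_i^+}-\frac{\varepsilon}{|S_i^-|}1_{S_i^-}. \tag{3.1}$$
If $|S_i^-|>\varepsilon$, this is a positive probability density. The corresponding $D$ rises by $\varepsilon$ between $a_i$ and $V_{i+p}$, is constant on $V_{i+p}$, and then falls back. Its unique minimizer is $a_i$, where the density jumps from a value below one to a value above one. In particular, conditions (2.2)–(2.5) of [4] hold with $\alpha=1$. We shall use two properties:

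- every point of $V_{i+p}$ is bad under $f_{i,a}$;
- $f_{i,a}$ does not depend on $a_{i+p}$.

Let $L_{i,a}$ be the joint density of the sample under $f_{i,a}$, and let $\Gamma$ be a finite set of vectors $a$ for which all the $f_{i,a}$ are densities. Any estimate lies in $V_{i+p}$ for some $i$. Averaging the error probability over $i$ and $a\in\Gamma$ therefore gives
$$R_n\ge\frac1q\int_{[0,1]^n}\min_i\frac1{|\Gamma|}\sum_{a\in\Gamma}L_{i,a}. \tag{3.2}$$

Our basic choice is $a_j^0=(j+t+\varepsilon)/q$. With $A_t=1+\varepsilon/t$ and $B_t=1-\varepsilon/(1-t)$ we then have
$$|S_i^+|=t(1-t)B_t,\qquad|S_i^-|=t(1-t)A_t,\qquad\varepsilon=t(1-t)(A_t-B_t).$$
Let $f^*$ equal $1/A_t$ on every $V_j^-$ and $1/B_t$ on every $V_j^+$. This density gives these cells the masses $t/q$ and $(1-t)/q$, and
$$f_{i,a^0}=A_tf^*\ \text{ on }[a^0_i,a^0_{i+p}),\qquad f_{i,a^0}=B_tf^*\ \text{ elsewhere}. \tag{3.3}$$

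**Proposition 3.1.** *If $t=p/q\in(0,1-\varepsilon)$ and $2q^3\le n$, then*
$$R_n\ge e^{-3q}(B_t/A_t)^{2q}(q^3/n)^{q/2}e^{-nh(t)}.$$

*Proof.* Take $\Gamma=\{a^0\}$ and
$$G=\{|N[a_0^0,a_j^0)-jn/q|\le q\ \text{ for }1\le j<q\}.$$
On $G$ we have $|N[a_i^0,a_{i+p}^0)-nt|\le2q$ for all $i$. By (3.3), the ratio of $L_{i,a^0}$ to the joint density under $f^*$ is then at least $(B_t/A_t)^{2q}e^{-nh(t)}$.

Under $f^*$ the counts $k_j=N[a_j^0,a_{j+1}^0)$ are multinomial with equal cell probabilities. The event $G$ comprises at least $(2q)^{q-1}$ count vectors. Each of them satisfies $|k_j-n/q|\le2q$, so that
$$k_j\ge1,\qquad\sum_j\frac{(k_j-n/q)^2}{n/q}\le2q,\qquad\prod_jk_j\le(n/q)^q.$$
By Lemma A.2 the probability of $G$ under $f^*$ is at least
$$(2q)^{q-1}\sqrt n\,e^{-3q}(q/n)^{q/2}\ge q\,e^{-3q}(q^3/n)^{q/2}.$$
Now apply (3.2). $\square$

For rational $\rho$ this falls short of (1.2) by a power of $n$. We recover it by letting $a$ vary.

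**Proposition 3.2.** *If $\rho=p/q$ in lowest terms, then $R_n\ge cn^{1-q/2}e^{-nI}$ for all large $n$.*

*Proof.* Let $K$ be a large constant, chosen below, and $T=\lfloor\sqrt n/K\rfloor$. Put
$$\Gamma_j=\{a_j^0+lK/n:0\le l<T\},\qquad\Gamma=\prod_j\Gamma_j.$$
Since $|a_j-a_j^0|\le n^{-1/2}$, all the $f_{i,a}$ are densities for large $n$. Let $G_a$ be the event that, for every $j$, the point $a_j$ is the only minimizer of $Z$ on $\Gamma_j$. These events are disjoint. Since $L_{i,a}$ does not depend on $a_{i+p}$, it occurs at least $T$ times in the sum in (3.2). Hence
$$R_n\ge\frac{T^{1-q}}q\sum_{a\in\Gamma}\int_{G_a}\min_iL_{i,a}. \tag{3.4}$$

Fix $a$ and write $a_q=a_0+1$. Call a vector of counts of the $2q$ cells $V_j^\pm$ *admissible* if
$$N[a_j,a_{j+1})=\lfloor na_{j+1}\rfloor-\lfloor na_j\rfloor,\qquad|N(V_j^+)-n(1-\rho)/q|\le\sqrt n,\qquad0\le j<q.$$
There are at least $n^{q/2}$ admissible vectors. Their relative frequencies are within $O(n^{-1/2})$ of $\rho/q$ on $V_j^-$ and of $(1-\rho)/q$ on $V_j^+$.

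We claim that the Kullback–Leibler divergence of these frequencies from the cell probabilities under $f_{i,a}$ is $I+O(1/n)$. The arc $[a_i,a_{i+p})$ has length $s=\rho+O(n^{-1/2})$, probability $s+\varepsilon$ and relative frequency $s+O(1/n)$. The partition into this arc and its complement thus contributes $h(s)+O(1/n)=I+O(1/n)$.

Conditionally on either part, (3.3) shows that frequencies and probabilities differ by $O(n^{-1/2})$. They are also bounded away from zero. So the conditional divergences are $O(1/n)$, and the chain rule proves the claim. By Lemma A.2, every admissible vector has probability at least
$$cn^{1/2-q}e^{-nI} \tag{3.5}$$
under each $f_{i,a}$.

On the set of samples with given admissible counts every $L_{i,a}$ is constant, so the observations are conditionally uniform within their cells. For $1\le l<T$ the counts $N[a_j,a_j+lK/n)$ and $N[a_j-lK/n,a_j)$ are then binomial. Their means are $lK(1/B+o(1))$ and $lK(1/A+o(1))$, uniformly in $l$.

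By (2.1), $G_a$ fails only if for some $j$ and $l$ the first count is at most $lK$ or the second is at least $lK$. As $1/A<1<1/B$, Chernoff's inequality bounds this conditional probability by $2q\sum_{l\ge1}e^{-clK}$, with $c$ independent of $K$. Choose $K$ so that the bound is at most $1/2$. Then by (3.5)
$$\int_{G_a}\min_iL_{i,a}\ge cn^{q/2}n^{1/2-q}e^{-nI}.$$
Insert this in (3.4), and use $|\Gamma|=T^q$ and $T\asymp\sqrt n$. $\square$

Two hypotheses would not even give the right exponent. If every point is bad under one of two df's, then by (2.1) the probabilities they give to the arc between their minimizers differ by at least $2\varepsilon$. For $\varepsilon<1/2$ the Hellinger affinity of the two sample distributions is therefore at most $(1-4\varepsilon^2)^{n/2}=e^{-nh(1/2)}$, and $h(1/2)>I$.

## 4. THE MINIMAX ERROR PROBABILITY

We now construct an estimator which attains these bounds. It uses the blocks $J_j$ of Section 2 and an integer $Q\ge2$. Define the penalty
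$$\Pi(j,i)=\kappa n\big(\|(j-i)/M-\rho\|-1/M\big)_+^2 .$$
Let $J_{j_0}$ be a block containing $\hat\tau_n$. For $0\le k<Q$ let $j_{k+1}$ minimize $i\mapsto Z_i+\Pi(j_k,i)$, with a fixed rule for ties. The *margin* of the $k$-th block is
$$\mu_k=Z_{j_{k+1}}+\Pi(j_k,j_{k+1})-Z_{j_k}.$$
Let $k^*$ be the first maximizer of $\min(\mu_k,\sqrt n)$ over $0\le k<Q$, and let $\mu$ be the maximal value. Then $\mu\ge0$, because $\mu_0\ge0$. Our estimator is
$$\tilde\tau_n=x_{j_{k^*}}.$$

If $x\in J_j$ and $\tau\in J_i$, then $\Pi(j,i)\le\kappa n\|x-\tau-\rho\|^2$ and $Z_i\le Z(\tau)$. Consequently
$$\{\tilde\tau_n\text{ is bad},\ \mu\ge z,\ j_{k^*}=j\}\subseteq E_j(z), \tag{4.1}$$
and (2.4) gives
$$P(\tilde\tau_n\text{ is bad},\ \mu\ge z)\le CA^{-z}e^{-nI},\qquad z\ge0. \tag{4.2}$$

It remains to treat small margins. Put $u_k=\|(j_k-j_{k+1})/M-\rho\|$. For $0\le a<b\le Q$,
$$Z_{j_b}-Z_{j_a}=\sum_{a\le k<b}\{\mu_k-\Pi(j_k,j_{k+1})\}. \tag{4.3}$$
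Also $\kappa nu_k^2\le2\Pi(j_k,j_{k+1})+2n/M^2$. So for $n/M^2\le\lambda\le\sqrt n$,
$$\mu<\lambda\ \text{ and }\ Z_{j_b}\ge Z_{j_a}\quad\Longrightarrow\quad\kappa n\sum_{a\le k<b}u_k^2<4(b-a)\lambda. \tag{4.4}$$
The condition $Z_{j_b}\ge Z_{j_a}$ always holds for $a=0$.

**Proposition 4.1.** *Let $n/M^2\le\lambda\le\min\{\sqrt n,\,n/(MQ)\}$, $2\le m\le Q$ and $g\ge8/M$. Suppose that on $\{\mu<\lambda\}$ the set $\{j_0,\dots,j_{Q-1}\}$ has a $g$-separated subset of size $m$ containing $j_{k^*}$. Then for all $F$ and $z\ge0$*
$$P(\tilde\tau_n\text{ is bad},\ z\le\mu<\lambda)\le(C\lambda M^2/n)^{Q/2}\,\lambda^m\,n\,(ng)^{-m/2}A^{-z}e^{-nI}.$$

*Proof.* Fix $j$. We cover $\{\mu<\lambda,\ j_{k^*}=j\}$ by events of the kind considered in Lemma 2.3.

By (4.4), $\kappa n\sum_{k<Q}u_k^2<4Q\lambda$. Given $k^*$ and $j$, the sequence $(j_0,\dots,j_Q)$ is determined by its increments. The number of possible sequences is therefore at most
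$$e^{4Q}\Big(\sum_{i\in\mathbb Z/M\mathbb Z}e^{-\kappa n\|i/M-\rho\|^2/\lambda}\Big)^Q\le e^{4Q}\Big(1+M\sqrt{\frac{\pi\lambda}{\kappa n}}\Big)^Q.$$
There are at most $Q2^Q$ choices for $k^*$ and for the $m$ positions $k$ which make up the separated subset. As $\lambda M^2/n\ge1$, we have at most $(C\lambda M^2/n)^{Q/2}$ choices so far.

Fix one of them. By (4.3),
$$0\le Z_{j_k}-Z_{j_0}\le Q\lambda\le n/M,\qquad0\le k<Q.$$
The numbers $y_k=(k-k^*)\lambda-(Z_{j_k}-Z_j)$ increase with $k$, again by (4.3). They satisfy $y_{k^*}=0$ and $y_{Q-1}-y_0\le(Q-1)\lambda$. Since $\lambda\ge1$, their integer parts at the $m$ chosen positions form a nondecreasing sequence in $[-Q\lambda,Q\lambda]$. The number of such sequences is at most
$$(2Q\lambda+m)^m/m!\le(3Q\lambda)^m/m!\le e^{3Q}\lambda^m.$$
Each of them confines the corresponding differences $Z_{j_k}-Z_j$ to fixed half-open intervals of length one.

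Apply (4.1) and Lemma 2.3 to each of the resulting events, and sum over $j$ with (2.4). $\square$

We choose the parameters as follows; for the finitely many $n$ for which they are not permitted, set $\tilde\tau_n=\hat\tau_n$.

- If $\rho=p/q$ in lowest terms, let $M=\lfloor\sqrt n\rfloor$ and $Q=q$.
- If $\rho$ is irrational, let $\lambda_n=\kappa\Lambda_n/8$ and $M=\lceil\sqrt{n/\lambda_n}\rceil$, and let $Q$ be the least positive integer with $w_n(Q)>\Lambda_n/2$.

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. The following bounds hold for all large $n$.*

*(1) If $\rho=p/q$ in lowest terms, then*
$$cn^{1-q/2}e^{-nI}\le R_n\le r_n(\tilde\tau_n)\le Cn^{1-q/2}e^{-nI}.$$

*(2) If $\rho$ is irrational, then*
$$e^{-nI-C\Lambda_n}\le R_n\le r_n(\tilde\tau_n)\le e^{-nI-c\Lambda_n}.$$

*The lower bounds remain true if $F$ is restricted to df's satisfying (2.2)–(2.5) of [4] with $\alpha=1$ and a unique minimizer.*

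*Proof.* (1) The lower bound is Proposition 3.2.

Let $4\le\lambda\le n^{1/4}$. On $\{\mu<\lambda\}$, (4.4) gives $u_k\le Cn^{-3/8}$ for all $k<q$. So $j_k/M$ is within $Cn^{-3/8}$ of $j_0/M-kp/q$. As $p$ and $q$ are coprime, $j_0,\dots,j_{q-1}$ are distinct and $1/(2q)$-separated for large $n$. Proposition 4.1 with $m=q$ and $g=1/(2q)$ yields
$$P(\tilde\tau_n\text{ is bad},\ \lambda-4\le\mu<\lambda)\le C\lambda^{3q/2}A^{-\lambda}n^{1-q/2}e^{-nI}.$$
Sum over the multiples $\lambda$ of $4$ up to $n^{1/4}$. By (4.2) the remaining values of $\mu$ contribute at most $CA^{-n^{1/4}}e^{-nI}$. This proves the upper bound.

(2) By Lemma A.3,
$$\Lambda_n/\log n\to\infty,\qquad\Lambda_n=o(n^{1/3}). \tag{4.5}$$
Let $(p,q)$ attain the minimum defining $\Lambda_n$. Then $q\le\Lambda_n$ and $p/q\to\rho$. So Proposition 3.1 applies for large $n$, and $h(p/q)\le I+C(\rho-p/q)^2$. Hence
$$-\log R_n\le nI+Cn(\rho-p/q)^2+Cw_n(q)=nI+C\Lambda_n.$$

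For the upper bound take $\lambda=\lambda_n$. Since $q\le w_n(q)\le q\log(e+n)$ for all $q$, (4.5) shows that $Q\to\infty$ and that $Q\le\Lambda_n$ for large $n$. It also gives, for large $n$,
$$2\le M\le\sqrt n,\qquad1\le\lambda M^2/n\le4,\qquad\lambda\le\sqrt n,\qquad MQ\lambda\le2\sqrt n\,\Lambda_n^{3/2}\le n.$$

We claim that $j_0,\dots,j_{Q-1}$ are distinct on $\{\mu<\lambda\}$. Suppose $j_a=j_b$ with $0<q'=b-a<Q$. The increments between $a$ and $b$ add up to zero modulo $M$. So there is an integer $p'$ with $|q'\rho-p'|\le\sum_{a\le k<b}u_k$. By the Cauchy–Schwarz inequality and (4.4),
$$n(\rho-p'/q')^2<4\lambda/\kappa=\Lambda_n/2.$$
But $w_n(q')\le\Lambda_n/2$ by the choice of $Q$. This contradicts the definition of $\Lambda_n$ and proves the claim.

Now select indices greedily, starting with $j_{k^*}$. After each selection discard the at most $15$ indices at cyclic distance less than $8$ from the selected one. We obtain an $8/M$-separated subset of size $m=\lceil Q/15\rceil$. For $g=8/M$ we have $ng\ge\sqrt{n\lambda}$. Proposition 4.1 with $z=0$ therefore gives
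$$P(\tilde\tau_n\text{ is bad},\ \mu<\lambda)\le C^Qn(\lambda^3/n)^{m/4}e^{-nI}\le C^Qn(\Lambda_n^3/n)^{Q/60}e^{-nI}. \tag{4.6}$$
Put $\omega=\log(e+n/Q^3)$. Then $\omega\to\infty$ and $\Lambda_n<2Q\omega$. For large $n$ it follows that
$$\Lambda_n^3/n<8\omega^3/(e^\omega-e)\le e^{-\omega/2}.$$
So (4.6) is eventually at most $ne^{-Q\omega/240}e^{-nI}\le ne^{-\Lambda_n/480}e^{-nI}$. Add (4.2) with $z=\lambda$, and use (4.5) to absorb the factor $n$. This proves the upper bound.

The final assertion holds because both lower bounds use only the densities (3.1). $\square$

## 5. APPLICATIONS IN STATISTICS

Theorem 4.2 measures the loss incurred by minimizing the empirical process.

**Corollary 5.1.** *For every fixed $\varepsilon\in(0,1)$,*
$$-n^{-1}\log R_n\to I\qquad\text{and}\qquad r_n(\hat\tau_n)/R_n\to\infty.$$
*The ratio $r_n(\hat\tau_n)/R_n$ is bounded by a power of $n$ exactly when $\rho$ is rational, which happens for a countable dense set of $\varepsilon$. For Lebesgue-almost every $\varepsilon$,*
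$$r_n(\hat\tau_n)/R_n=\exp\{n^{1/5+o(1)}\}.$$

*Proof.* Combine Proposition 2.2, Theorem 4.2 and Lemmas A.1 and A.3. In the rational case $q\ge3$, because $\rho<1/2$. $\square$

For example, $\rho=1/3$ at $\varepsilon\approx0.25$, and there the ratio is of order $n^{1/2}$. At $\varepsilon\approx0.15$ we meet $\rho=2/5$ and the order $n^{3/2}$.

The improvement costs nothing in the limit theory.

**Corollary 5.2.** *If $D$ has a unique minimizer $\tau$ and $D(\tau)<0$, then almost surely $\tilde\tau_n=\hat\tau_n$ for all large $n$. In particular, under the assumptions of Theorem 4.2 of [4], $n^{1/\alpha}(\tilde\tau_n-\tau)$ has the same limit law as $n^{1/\alpha}(\hat\tau_n-\tau)$.*

*Proof.* By the Glivenko–Cantelli theorem, almost surely $Z/n\to D$ uniformly, and hence $\hat\tau_n\to\tau$. Since $M\to\infty$,
$$\mu_0/n\to\min_y\{D(y)-D(\tau)+\kappa\|\tau-y-\rho\|^2\}>0.$$
Thus eventually $\mu_0\ge\sqrt n$. Then $k^*=0$ and $\tilde\tau_n=x_{j_0}=\hat\tau_n$. $\square$

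## APPENDIX

This appendix contains the three elementary facts used above.

**Lemma A.1.** *The function $h$ has a unique minimizer $\rho$, and $1/B-1/A=\theta$. The map $\varepsilon\mapsto\rho$ is a decreasing diffeomorphism of $(0,1)$ onto $(0,1/2)$.*

*Proof.* With $A_t$ and $B_t$ as in Section 3,
$$h'(t)=\frac1{B_t}-\frac1{A_t}-\log\frac{A_t}{B_t},\qquad h''(t)=\frac{\varepsilon^2}{t(t+\varepsilon)^2}+\frac{\varepsilon^2}{(1-t)(1-t-\varepsilon)^2}.$$
So $h'$ increases from $-\infty$ to $\infty$, which gives the first assertion. Together with $A/B=e^\theta$ it yields
$$A=\int_0^1e^{\theta u}\,du,\qquad B=\int_0^1e^{-\theta u}\,du.$$
Moreover,
$$\frac1\varepsilon=\frac1{A-1}+\frac1{1-B},\qquad\frac1\rho-1=\frac{A-1}{1-B}=\frac{\int_0^1(1-u)e^{\theta u}\,du}{\int_0^1(1-u)e^{-\theta u}\,du}.$$
As $\theta$ runs through $(0,\infty)$, the first expression decreases from $\infty$ to $1$ and the second increases from $1$ to $\infty$. Both have nonvanishing derivatives. $\square$

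**Lemma A.2.** *Consider a multinomial vector with $\nu\ge1$ trials and cell probabilities $p_1,\dots,p_d$. Let $P(k)$ be the probability of the outcome $k$, and let $H=\sum_i(k_i/\nu)\log\{k_i/(\nu p_i)\}$. Then*
$$\frac{e^{-d}\sqrt\nu\,e^{-\nu H}}{\prod_i\sqrt{k_i\vee1}}\le P(k)\le\frac{e\sqrt\nu}{\prod_i\sqrt{k_i\vee1}}.$$
*If all $p_i>0$, then $\nu H\le\sum_i(k_i-\nu p_i)^2/(\nu p_i)$.*

*Proof.* Use $H\ge0$ and Stirling's bounds $\sqrt{k\vee1}\le k!\,e^kk^{-k}\le e\sqrt{k\vee1}$. The last assertion follows from $\log x\le x-1$. $\square$

**Lemma A.3.** *For irrational $\rho$ we have $\Lambda_n/\log n\to\infty$ and $\Lambda_n=o(n^{1/3})$. For almost every $\rho$ we have $\Lambda_n=n^{1/5+o(1)}$.*

*Proof.* Fix $q_0$. For $q\le q_0$ the term $n(\rho-p/q)^2$ is at least a positive multiple of $n$. For $q_0<q\le n^{1/4}$ we have $w_n(q)\ge(q_0/4)\log n$. For $q>n^{1/4}$ we have $w_n(q)\ge n^{1/4}$. As $q_0$ is arbitrary, $\Lambda_n/\log n\to\infty$.

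By Dirichlet's theorem, for each positive integer $\nu$ there are integers $p$ and $1\le q\le\nu$ with
$$|\rho-p/q|\le1/(q\nu). \tag{A.1}$$
As $\rho$ is irrational, $q\to\infty$ with $\nu$. Taking $\nu=\lfloor\delta n^{1/3}\rfloor$, we get $n(\rho-p/q)^2=o(n^{1/3})$. Therefore
$$\limsup_{n\to\infty} n^{-1/3}\Lambda_n\le\sup_{0<y\le\delta}y\log(e+y^{-3}),$$
and the right side tends to zero with $\delta$.

By the Borel–Cantelli lemma, almost every $\rho$ has the following property. For every $\delta>0$ there is $b>0$ with $|\rho-p/q|\ge bq^{-2-\delta}$ for all $p$ and $q$. Then
$$\Lambda_n\ge\min_q\{q+b^2nq^{-4-2\delta}\}\ge\min(1,b^2)\,n^{1/(5+2\delta)}.$$
On the other hand, (A.1) now forces $q\ge(b\nu)^{1/(1+\delta)}$. Hence
$$\Lambda_n\le\nu\log(e+n)+n\nu^{-2}(b\nu)^{-2/(1+\delta)}.$$
Take $\nu=\lfloor n^{1/5}\rfloor$. Since $\delta$ is arbitrary, the two bounds give $\Lambda_n=n^{1/5+o(1)}$. $\square$

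## REFERENCES

[1] Z.W. Birnbaum and F.H. Tingey, One-sided confidence contours for probability distribution functions. *Ann. Math. Statist.* **22** (1951) 592–596.

[2] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006) 273–325.

[3] A.A. Fedotov, P. Harremoës and F. Topsøe, Refinements of Pinsker's inequality. *IEEE Trans. Inform. Theory* **49** (2003) 1491–1498.

[4] D. Ferger, On the minimizing point of the incorrectly centered empirical process and its limit distribution in nonregular experiments. *ESAIM Probab. Stat.* **9** (2005) 307–322.

[5] I.M. Johnstone and M. Raimondo, Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** (2004) 1781–1804.

[6] F. Merkl and L. Mohammadi, Optimal third root asymptotic bounds in the statistical estimation of thresholds. arXiv:0712.0894 (2007).

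[7] H.K. Mishra, M. Nussbaum and M.M. Wilde, On the optimal error exponents for classical and quantum antidistinguishability. arXiv:2309.03723 (2023).

[8] H.-Y. Park and S.-H. Lee, Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895 (2026).

[9] A. Puhalskii and V. Spokoiny, On large-deviation efficiency in statistical inference. *Bernoulli* **4** (1998) 203–272.

[10] H.W.J. Reeve, A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651 (2024).
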